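# A Short Proof of the Non-Asymptotic Error Bound for VISA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radchenko and James (2008) state that their VISA estimator obeys an $L_2$ error bound except with probability $(p^a\sqrt{4\pi\log p})^{-1}$, for every $a>0$. Their argument ends with an estimate for a maximum of normal variables which is false in general when $a<3$. We reduce the valid part of that argument to one chain of inequalities. We then prove the bound with the stated constant, for all $a>0$ and $p\ge2$, without using the maximum. The proof needs only the Pythagorean theorem, the Cauchy–Schwarz inequality and a first moment, together with a finite check when $p\le 9$. It applies to every estimator and, for large $p$, reduces the stated probability by a factor of order $\log p$.

*Some key words:* VISA; Non-Asymptotic Bound; Sparse Eigenvalue; Dantzig Selector.

## 1 Introduction

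Consider the linear regression model

$$Y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

in which the fixed columns $\mathbf x_1,\dots,\mathbf x_p$ of $X$ are centered and have norm one. Error bounds for sparse estimates of $\beta$ are usually obtained in two stages. An algebraic argument bounds the error in terms of $\xi=\|X^T\varepsilon\|_\infty$, and a union bound then controls $\xi$. Candes and Tao (2007) analyze the Dantzig selector in this way, and Bickel *et al.* (2009) treat both the Dantzig selector and the Lasso.

Radchenko and James (2008) take the same route to their main result, Theorem 1, on Variable Inclusion and Shrinkage Algorithms (VISA). Write

$$\tau_p=\sigma\sqrt{2(1+a)\log p},\qquad \delta=\big(p^a\sqrt{4\pi\log p}\big)^{-1}.\tag{2}$$

Their Appendix C ends by asserting that $P(\xi>\tau_p)\le\delta$. However, $\delta$ accounts for only one tail of each normal variable, and the corresponding probability in Candes and Tao (2007) is $2\delta$. We show below that the assertion fails for orthonormal designs. We know of no published correction or alternative proof of the theorem.

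In this paper we replace the maximum by a sum of excesses over the threshold, whose expectation can be computed term by term. The closest earlier idea is due to Sun and Zhang (2013), who control the excess of $X^T\varepsilon$ over a threshold in a sparse $L_2$ norm. Bellec *et al.* (2018) also avoid the maximum, and Belloni and Chernozhukov (2013) give bounds for a generic model selector in terms of its false positives. Our additional step is to project out one fixed predictor, which makes its noise component independent of the sum. No result from these papers is used in the proof.

We make two contributions. First, we obtain everything that the original argument establishes from one display and a union bound. Second, we give an elementary proof of the theorem as stated. This proof is longer than the printed argument, but to our knowledge it is the first complete one.

Section 2 explains the approach and states the results, and Section 3 discusses their scope. The proofs are in the appendices.

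## 2 Methodology

Section 2.1 gives the basic inequality, and Section 2.2 shows why the maximum cannot deliver the constant $\delta$. Our replacement for it appears in Section 2.3.

### 2.1 The Basic Inequality

Throughout, $p\ge2$ and $\beta$ is $S$-sparse, meaning that it has at most $S$ non-zero entries, where $1\le S\le p$. In particular, $\beta=0$ is allowed. Let $X_J$ consist of the columns of $X$ indexed by $J$.

**Definition 1** *For $m\ge1$, let $\phi(m)$ be the minimum, over $1\le|J|\le m$, of the least eigenvalue of $X_J^TX_J$.*

Thus $\phi(m)\le1$, and $\|Xh\|_2^2\ge\phi(m)\|h\|_2^2$ whenever $h$ has at most $m$ non-zero entries. An error bound with $\phi(m)=0$ in its denominator is read as infinite.

For any $\hat\beta\in\mathbb R^p$, let $k=|\{j:\hat\beta_j\ne0,\ \beta_j=0\}|$ count the false positives, and put

$$m=S+k,\qquad h=\hat\beta-\beta,\qquad c=X^T(Y-X\hat\beta),\qquad \lambda_\infty=\|c\|_\infty .$$

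By rescaling we take $\sigma=1$ in all arguments, and we write $t=\tau_p$. Let $f$ be the standard normal density and let $q(s)=2\int_s^\infty f$. We use the classical bound $q(s)\le 2f(s)/s$ and the identity

$$\frac{f(t)}{t}=\frac{\delta}{p\sqrt{1+a}}.\tag{3}$$

Since the columns are centered, $X^TXh=X^T\varepsilon-c$. The vector $h$ has at most $m$ non-zero entries, so

$$\phi(m)\|h\|_2^2\ \le\ \|Xh\|_2^2\ =\ \varepsilon^TXh-c^Th\ \le\ \sqrt m\,\|h\|_2\,(\xi+\lambda_\infty).\tag{4}$$

This is the standard quadratic form version of the calculation by Radchenko and James. It gives $\phi(m)\|h\|_2\le\sqrt m(\lambda_\infty+t)$ except with probability

$$P(\xi>t)\le p\,q(t)\le \frac{2\delta}{\sqrt{1+a}},$$

which proves their theorem when $a\ge3$.

### 2.2 Limitations of the Maximum

Suppose that the columns of $X$ are orthonormal. For fixed $a$, as $p\to\infty$,

$$P(\xi>t)=1-(1-q(t))^p\sim p\,q(t)\sim\frac{2\delta}{\sqrt{1+a}}.$$

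Hence, for every $a<3$, the inequality $P(\xi>t)\le\delta$ is false for all large $p$.

The loss occurs in the last step of (4), which treats every coordinate of the noise as though it were the largest. Only an average of squares over $m$ coordinates matters, and one of those coordinates can be named before the data are seen. That coordinate is usually far below the threshold, so it leaves room for others to exceed it.

### 2.3 Theoretical Results

Label the predictors so that the support of $\beta$ lies in $\{1,\dots,S\}$, and define

$$U=\mathbf x_1^T\varepsilon,\qquad W_j=\mathbf x_j^T\varepsilon-(\mathbf x_j^T\mathbf x_1)U,\qquad T=\sum_{j=2}^p(W_j^2-t^2)_+ .$$

Then $U$ is standard normal, and each $W_j$ is centered normal with variance at most one. The $W_j$'s are jointly normal with $U$ and uncorrelated with it, so $T$ is independent of $U$.

**Lemma 1** *If $U^2+T\le t^2$, then every $\hat\beta\in\mathbb R^p$ satisfies $\phi(m)\|h\|_2\le\sqrt m\,(\lambda_\infty+t)$.*

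**Lemma 2** *Let $A(t)=\int_1^2q(t\sqrt u)\,du$. Then*

$$P(U^2+T>t^2)\le B_p(t):=q(t)+(p-1)\big(1-q(t)\big)A(t).$$

The two lemmas lead to the theorem of Radchenko and James.

**Theorem 1** *Let $\beta$ be $S$-sparse and let $a>0$. For any estimator $\hat\beta$, with $k$ false positives and $\lambda_\infty=\|X^T(Y-X\hat\beta)\|_\infty$,*

$$P\left(\|\hat\beta-\beta\|_2>\frac{(S+k)^{1/2}}{\phi(S+k)}(\lambda_\infty+\tau_p)\right)\le\big(p^a\sqrt{4\pi\log p}\big)^{-1}.$$

*The inequality also holds with its right-hand side multiplied by $2/p+2/\log p$.*

The event in Lemma 1 does not involve $\hat\beta$. Hence $k$ and $\lambda_\infty$ may be random, and Theorem 1 covers both versions of VISA however their tuning parameters are chosen.

## 3 Discussion

For $p\le9$ our proof evaluates the normal distribution function at a few points. Some such calculation seems hard to avoid, because the constant is nearly sharp for a bound that holds simultaneously over $\hat\beta$. Take $p=2$, orthonormal columns, $S=1$ and $\beta_1\ne0$. If $|U|>t$, the bound is violated by $h=(U+|W_2|\operatorname{sign}U,\,0)$. If $U^2+W_2^2>2t^2$, it is violated by least squares. Thus Lemma 1 identifies the exceptional event exactly. By (8) below, its probability tends to about $0.3355$ as $a\downarrow0$, while $\delta$ tends to about $0.3388$.

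We have taken $S$ to be a positive integer. The original statement needs this convention, since with $S=0$ it would involve the undefined quantity $\phi(0)$ whenever $\hat\beta=0$. If one extends the statement to $S=0$, we prove only the probability $2\delta/\sqrt{1+a}$ of Section 2.1. For general estimators this cannot be replaced by $\delta$. Indeed, take an orthonormal design and $\beta=0$, let $j$ maximize $|\mathbf x_j^TY|$, and let $\hat\beta_j=2\mathbf x_j^TY$ be the only non-zero coefficient. Then $\|h\|_2=2\xi$ and $\lambda_\infty=\xi$, so the bound with $S=0$ fails exactly when $\xi>t$. Any proof of the stated constant must therefore use either $S\ge1$ or some property of the VISA path. The original argument uses neither.

## A Proof of Lemma 1

Write $\phi=\phi(m)$. We may assume that $\phi>0$ and $h\ne0$. Let $J$ be the union of $\{1,\dots,S\}$ and the support of $\hat\beta$. Then $J$ contains both the index $1$ and the support of $h$, and $|J|\le m$. By hypothesis,

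$$U^2+\sum_{j\in J\setminus\{1\}}W_j^2\le U^2+T+(m-1)t^2\le mt^2.\tag{5}$$

Put $b=\mathbf x_1^TXh$ and $v=(b,h_2,\dots,h_p)$, and let $e_1$ be the first coordinate vector. Since $h-be_1$ is supported on $J$, the Pythagorean theorem gives

$$\|Xh\|_2^2=b^2+\|X(h-be_1)\|_2^2\ge b^2+\phi\|h-be_1\|_2^2\ge\phi\|v\|_2^2 .$$

Thus $\|v\|_2$, like $\|h\|_2$, is at most $\|Xh\|_2/\sqrt\phi$. The identity in (4), the Cauchy–Schwarz inequality and (5) now yield

$$\begin{aligned}\|Xh\|_2^2&=bU+\sum_{j\in J\setminus\{1\}}h_jW_j-c^Th\\ &\le\sqrt m\,\big(t\|v\|_2+\lambda_\infty\|h\|_2\big)\ \le\ \sqrt{m/\phi}\;(t+\lambda_\infty)\|Xh\|_2 .\end{aligned}$$

Hence $\phi\|h\|_2\le\sqrt\phi\,\|Xh\|_2\le\sqrt m\,(t+\lambda_\infty)$. $\square$

## B Proof of Lemma 2

The density of $U^2$ is decreasing, so $H(x)=P(U^2\le x)$ is concave on $[0,\infty)$, with $H(0)=0$ and $H(t^2)=1-q(t)$. By independence,

$$P(U^2+T\le t^2)=E\,H(t^2-T)\ge\big(1-q(t)\big)\big(1-E\min\{1,T/t^2\}\big).$$

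The function $\min\{1,x\}$ is subadditive on $[0,\infty)$, so

$$E\min\{1,T/t^2\}\le\sum_{j=2}^pE\min\{1,(W_j^2/t^2-1)_+\}=\sum_{j=2}^p\int_1^2P(W_j^2>ut^2)\,du\le(p-1)A(t).$$

Combining the two displays proves the lemma. $\square$

## C Proof of Theorem 1

By Lemma 1 it is enough to bound $P(U^2+T>t^2)$.

### C.1 Ten or More Predictors

For $u\ge1$ we have $q(t\sqrt u)\le(2f(t)/t)\,e^{-(u-1)t^2/2}$. Integrating over $u$ gives $A(t)\le4f(t)/t^3$. By (3) and $t^2\ge2\log p$,

$$B_p(t)\le\frac{2f(t)}t\Big(1+\frac{2(p-1)}{t^2}\Big)\le\delta\cdot\frac2p\Big(1+\frac{p-1}{\log p}\Big).\tag{6}$$

With Lemma 2, this proves the last sentence of the theorem for every $p\ge2$. If $p\ge10$, then $\log p>9/4$, so the factor multiplying $\delta$ is at most $(8p+10)/(9p)\le1$, as required.

### C.2 Fewer Than Ten Predictors

Let $t_0=\sqrt{2\log p}$, so that $\delta=e^{-(t^2-t_0^2)/2}(4\pi\log p)^{-1/2}$. It suffices to find an upper bound $B(t)$ for $P(U^2+T>t^2)$ such that

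$$e^{t^2/2}B(t)\text{ is non-increasing on }[t_0,\infty),\qquad B(t_0)\le(4\pi\log p)^{-1/2}.\tag{7}$$

*The case $3\le p\le9$.* Take $B=B_p$, and note that $t_0>\sqrt2$. For $s\ge\sqrt2$,

$$-\frac d{ds}\,\frac{2sf(s)}{2s^2+1}=f(s)\Big(1+\frac{2s^2-3}{(2s^2+1)^2}\Big)\ge f(s).$$

Integrating from $s$ to infinity gives $2f(s)/q(s)\ge s+1/(2s)$. Hence $G(s)=\sqrt s\,e^{s^2/2}q(s)$ is non-increasing for $s\ge\sqrt2$. So is $(1-q(s))/\sqrt s$, because on this range

$$4sf(s)\le \frac{4}{e\sqrt\pi}<0.84<1-q(s).$$

It follows that $e^{t^2/2}q(t)=G(t)/\sqrt t$ is non-increasing and that, for each $u\ge1$, so is

$$e^{t^2/2}\big(1-q(t)\big)q(t\sqrt u)=\frac{1-q(t)}{\sqrt t}\;G(t\sqrt u)\;u^{-1/4}e^{-(u-1)t^2/2}.$$

Integrating over $u$ gives the first condition in (7).

For the second condition, the function $M(s)=2sf(s)-(s^2-1)q(s)$ has derivative $-2sq(s)$. Therefore $A(t)=\{M(t)-M(\sqrt2\,t)\}/t^2$, which can be read from a normal table. Table 1 gives the values.

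| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $q(t_0)\le$ | .1383 | .0959 | .0728 | .0584 | .0486 | .0415 | .0361 |
| $A(t_0)\le$ | .0753 | .0466 | .0325 | .0244 | .0193 | .0158 | .0132 |
| $B_p(t_0)\le$ | .2681 | .2223 | .1934 | .1733 | .1588 | .1476 | .1379 |
| $(4\pi\log p)^{-1/2}\ge$ | .2691 | .2395 | .2223 | .2107 | .2022 | .1956 | .1903 |

Table 1: *The second condition in (7). The third row follows from the first two, because $q+(p-1)(1-q)A$ increases in both $q$ and $A$ while $q<1$ and $(p-1)A<1$.*

*The case $p=2$.* Let $V$ be standard normal and independent of $U$. Since $W_2$ has variance at most one, we may take

$$B(t)=P\big(U^2>t^2\ \text{ or }\ U^2+V^2>2t^2\big).$$

We use polar coordinates $(R,\theta)$ for $(U,V)$, as in Craig (1991). The event becomes $\{R>t\rho(\theta)\}$, where $\rho(\theta)=\min\{1/|\cos\theta|,\sqrt2\}\ge1$. Thus $B(t)=E\,e^{-t^2\rho(\theta)^2/2}$, which gives the first condition in (7).

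Where $|U|>|V|$ the event reduces to $\max\{|U|,|V|\}>t$, and where $|U|<|V|$ it reduces to $R^2>2t^2$. By symmetry,

$$B(t)=\tfrac12\big\{1-(1-q(t))^2\big\}+\tfrac12e^{-t^2}.\tag{8}$$

Finally, $q(t_0)<0.24$ and $e^{-t_0^2}=1/4$, so $B(t_0)<0.3362<0.3388<(4\pi\log2)^{-1/2}$. $\square$
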